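# Sharp Many-User Thresholds for Partitioning over Noiseless Boolean Multi-Access Channels: Spare Groups, Reliability and Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Out of $N$ users, $K$ uniformly chosen ones are active and share a noiseless OR channel. From the channel output, all users must form $L\ge K$ groups so that, with probability at least $1-\epsilon$, no group holds two active users. We find the optimal number of slots to first order as $K\to\infty$, uniformly over $L$ and $\epsilon\le 1/2$, provided that $N\ge K^2/\epsilon$ and $K^2/(L\epsilon)\to\infty$. For non-adaptive transmission it is

$$K\max\left\{\log_2\frac{K^2}{L\epsilon},\ \frac{1}{2\ln 2}\log_2\frac{K^2}{(L-K+1)\epsilon}\right\}.$$

For adaptive transmission it is the first term alone. For fixed $\epsilon$, the first-order advantage of adaptivity therefore disappears with $K^{0.614}$ spare groups. With no spare groups it disappears when $\epsilon\le K^{-1.59}$. For fixed $K$, the adaptive error exponent is exactly $1/(K-1)$ bits per slot, and the non-adaptive exponent is asymptotic to it as $K$ grows.

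**Index Terms:** partition information, conflict resolution, group testing, error exponent, scheduling.

## I. Introduction

Users contending for a channel need distinct turns, but they need not learn each other's names. Wu, Wei, Wang, Vaidyanathan and Yuan [1] made this observation into a coding problem. The active users transmit for $T$ slots over a Boolean channel. The common output must then determine a partition of the population into $K$ groups with one active user in each.

Describing such a partition takes only about $K\log_2 e$ bits, the *partition information*. Producing it over the channel is another matter. The brute force method of [1] reaches error probability $\epsilon$ in $(K^{K+1}/K!)\ln(1/\epsilon)$ slots, which is exponential in $K$. The random coding analysis of [1] covers $K=2$. General $K$ and converse bounds were left open.

We determine the optimal length to first order for large $K$ and a large population. We also allow any number $L\ge K$ of groups and an arbitrarily small error probability. Two obstacles govern the answer.

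1. An active user may leave no trace in the output and fall into an occupied group. Preventing this costs $K\log_2(K^2/(L\epsilon))$ slots, even adaptively.
2. Two active users may both leave no trace and fall into the same free group. For non-adaptive schemes, this gives the second term in the abstract.

One random code meets both bounds. Its decoder tolerates undetected users and spreads them over the free groups. For polynomially small error, this makes partitioning strictly cheaper than non-adaptive group testing, even group testing on only $K^2/\epsilon$ users.

Section II reviews earlier work and Section III gives the model. Section IV states the main results. Sections V and VI present the converse and the code, and Section VII compares with group testing. Section VIII concludes. The longer proofs are in the appendices.

## II. Related Work

Pippenger [3] and Hajek [4] introduced the information content of a partition to study conflict resolution. Its worst-case version is perfect hashing [5]. Kang and Yu [6] studied the downlink message that schedules $K$ known users into $L$ slots, and showed that about $K\log_2 e$ bits suffice for $L=K$. They assume that the active users have already been identified. The channel problem was posed in [1] and extended to noisy channels, for $K=2$, in [2].

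The closest sharp results concern group testing [7]. For $K=N^\theta$, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [8], [9] proved that the non-adaptive identification threshold is

$$\max\{\theta/(\ln2)^2,\ (1-\theta)/\ln 2\}\,K\ln N.$$

After hashing the users to slightly more than $K^2$ names, this gives our upper bound in the special case of $L=K$ and fixed $\epsilon$. It does not by itself give a converse for partitioning. McMorrow and Scarlett [12] found optimal rates for recovering a subset or a superset of the active set.

Several ingredients below are borrowed.

- The use of Harris's and Jensen's inequalities to bound the probability that an item is hidden comes from Mézard and Toninelli [10] and Aldridge [11]. It also underlies [9].
- The counting step in Lemma 1 adapts the lower bound for approximate membership testers [15].
- Drawing codewords from a common list is standard in unsourced random access [13], and our frames form an A-channel design [14].
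- Smallest explaining sets, and the separate treatment of small and large overlaps, come from group testing [7], [8].

The additional steps are these. We turn hidden users into collision bounds for arbitrary partition decoders, and we bound the variance of the hidden mass of an arbitrary codebook. We also control all smallest explanations in a regime where exact identification is not reliable enough.

## III. System Model

### A. Formulation

Logarithms are to base 2 unless written $\ln$, and $H$ is the binary entropy function. The active set $\mathcal G$ is a uniformly random $K$-subset of $[N]=\{1,\dots,N\}$, where $K\ge2$. In slot $t\le T$ everyone observes

$$y_t=\bigvee_{i\in\mathcal G}x_{i,t}.$$

In a *non-adaptive* scheme, the codeword $\mathbf x_i\in\{0,1\}^T$ of user $i$ is fixed in advance. In an *adaptive* scheme, $x_{i,t}$ may depend on $y_1,\dots,y_{t-1}$.

A decoder outputs $\mathbf z=g(\mathbf y)\in[L]^N$, where $z_i$ is the group of user $i$. Groups may be empty. We write $s=L-K\ge0$ for the number of spare groups. The problem of [1] is the non-adaptive case with $s=0$.

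### B. Performance Criteria

The error probability $P_e$ is the probability that two active users receive the same group. Let $T_{\rm na}$ and $T_{\rm ad}$ be the least lengths of non-adaptive and adaptive schemes with $P_e\le\epsilon$. They depend on $(N,K,L,\epsilon)$. Put

$$\Lambda_1=\log\frac{K^2}{L\epsilon},\qquad \Lambda_2=\log\frac{K^2}{(s+1)\epsilon},\qquad \Lambda=\max\Big\{\Lambda_1,\frac{\Lambda_2}{2\ln2}\Big\}.$$

For fixed $K$ and $L$, let $P^*(T)$ be the supremum over $N$ of the least error probability attainable in $T$ slots. The *error exponent* is $\liminf_{T\to\infty}-\frac1T\log P^*(T)$. We denote it by $E_{\rm na}(K,L)$ or $E_{\rm ad}(K,L)$, according to the class of schemes.

## IV. Main Results

**Theorem 1 (Optimal length).** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Suppose that $K\ge C$, $L\ge K$, $0<\epsilon\le\frac12$, $\Lambda_1\ge C$ and $N\ge K^2/\epsilon$. Then*

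$$(1-\eta)K\Lambda\le T_{\rm na}\le(1+\eta)K\Lambda,$$

$$(1-\eta)K\Lambda_1\le T_{\rm ad}\le(1+\eta)K\Lambda_1 .$$

*The upper bounds hold for every $N\ge K$.*

The lower bounds are proved in Appendix C and the upper bounds in Appendix E.

*Remark 1.* The condition $\Lambda_1\ge C$ is automatic when $L\le 2^{-C}K^2$. Some such condition is needed, since with $K^2/\epsilon$ groups a random assignment succeeds without any transmission.

*Remark 2.* For $L=K$ and $N\ge K^2/\epsilon$, even adaptive schemes need $(1-o(1))K\log K$ slots. The partition information delivered per slot therefore tends to zero as $K$ grows.

*Remark 3.* Let $\epsilon$ be fixed and $L=K+\lfloor K^\alpha\rfloor$ with $0\le\alpha\le1$. Theorem 1 gives

$$T_{\rm ad}\sim K\log K,\qquad T_{\rm na}\sim\max\Big\{1,\frac{2-\alpha}{2\ln2}\Big\}K\log K .$$

There is a transition at $\alpha=2-2\ln2=0.6137\ldots$. A vanishing fraction of spare groups thus saves about 30.7% of the non-adaptive slots.

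**Theorem 2 (Error exponent).** *For all $L\ge K\ge2$,*

$$E_{\rm na}(K,L)\le E_{\rm ad}(K,L)=\frac1{K-1}.$$

*Moreover, $K\,E_{\rm na}(K,L)\to1$ as $K\to\infty$, uniformly in $L\ge K$.*

The proof is in Appendix F. By comparison, the exponent guaranteed by the brute force bound of [1] is $(K!/K^{K+1})\log e$.

## V. Converse Bounds

We replace $\mathcal G$ by $K$ independent uniform draws from $[N]$, and count a repeated draw as a collision. Let $\tilde P_e$ be the resulting error probability. Distinct draws form a uniform $K$-subset, so

$$\tilde P_e\le P_e+\frac{K^2}{2N}. \tag{1}$$

In particular, $P_e\le\epsilon$ and $N\ge K^2/\epsilon$ imply $\tilde P_e\le 3\epsilon/2$.

Write $K=k+m$ with $k,m\ge1$. Call the first $k$ draws the *base* and the others the *extra* users. A user is *hidden* if it would transmit only in slots in which some base user transmits. Hidden extra users have no effect on the output.

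### A. One Hidden User

**Lemma 1.** *Let $\lambda=mk\,2^{-T/k}/(4L)$. Every scheme, adaptive or not, satisfies*

$$\tilde P_e\ge(1-2^{-k})^2\,\frac{\lambda}{1+\lambda}.$$

The proof is in Appendix A. The idea is that $T$ output bits cannot confine the base to groups that all contain very few hidden users.

### B. Two Hidden Users

Now let the scheme be non-adaptive. Let $u$ be the fraction of $[N]$ that is hidden, and let $J$ be the number of hidden extra users. Given the base, $J$ is binomial with parameters $m$ and $u$.

**Lemma 2.** *Put $\phi(0)=\phi(1)=0$, and $\phi(j)=1-\exp\big(-\frac{j(j-1)}{2(s+j)}\big)$ for $j\ge2$. Then $\tilde P_e\ge\mathbb E\,\phi(J)$.*

The next lemma shows that no codebook can make $u$ too small.

**Lemma 3.** *Fix $\delta\in(0,\frac16]$ and $C_0>0$, and let $K$ be large in terms of them. Let $m=\lceil\delta K\rceil$. For every non-adaptive codebook with $T\le C_0K\ln K$, there is a random variable $f\ge0$, depending only on the base and on independent auxiliary randomness, such that*

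$$\Pr(f>u)\le K^{-(\ln K)/2},\tag{2}$$

$$\bar f:=\mathbb Ef\ge\tfrac12\,2^{-T\ln2/((1-3\delta)K)},\tag{3}$$

$$\operatorname{Var}f\le\frac{(\ln K)^9}{K}\,\bar f.\tag{4}$$

Both lemmas are proved in Appendix B. Roughly, they show that $\epsilon\gtrsim(Ku)^2/(s+1)$ with $u\gtrsim2^{-T\ln2/K}$. This is the source of the term $\Lambda_2/(2\ln2)$.

## VI. Random Coding

### A. The Code

Fix $\eta\in(0,1)$ and set

$$n=\lceil8K2^{\Lambda_1}\rceil,\quad b=\Big\lceil\frac K{\ln2}\Big\rceil+1,\quad d=\lceil(1+\eta)\Lambda\ln2\rceil,\quad a=\max\Big\{1,\Big\lfloor\frac L{2K}\Big\rfloor\Big\}.$$

The code has $d$ frames of $b$ slots. When $K$ and $\Lambda_1$ are large, $d$ is large and $T=bd\le(1+2\eta)K\Lambda$. We also have

$$\Lambda_1\le\frac{(1-\eta/2)d}{\ln2}\le1.5d,\qquad \Lambda_2\le2(1-\eta/2)d. \tag{5}$$

All random choices below are independent and form part of the public codebook.

1. **Codewords.** Each of $n$ *names* chooses one uniform slot in every frame. Its codeword has ones in exactly those slots.
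2. **Transmission.** Each user receives a uniform name and a uniform *tag* in $[0,1)$. An active user sends the codeword of its name.
3. **Decoding.** A set of names *explains* $\mathbf y$ if the OR of its codewords equals $\mathbf y$. If the explaining set of minimum size is unique, call it $W$. Otherwise let $W$ be the intersection of the first two such sets in a fixed order. In both cases $|W|\le K$.
4. **Partition.** Each name in $W$ receives $a$ groups of its own. The other $L-a|W|$ groups form the *pool*. A user whose name is in $W$ uses its tag to choose uniformly among that name's groups. Every other user uses its tag to choose uniformly from the pool, or takes group 1 if the pool is empty.

### B. Structure of the Explaining Sets

Let $S$ be the set of names of the active users. A member of $S$ is *alone* in a frame if no other member of $S$ chose its slot. For a constant $\theta>0$, call it *weak* if it is alone in fewer than $\theta d$ frames.

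**Lemma 4.** *There is $\theta=\theta(\eta)>0$ such that the following holds when $K$ and $\Lambda_1$ are large in terms of $\eta$. Fix any $S$ with $1\le|S|\le K$.*

*(a) Two given members of $S$ are both weak with probability at most $p_2:=2^{-2(1-\eta/4)d}$.*

*(b) With probability at least $1-2^{-2d}$, for every explaining set $S'$ with $|S'|\le|S|$, at least two thirds of the members of $S\setminus S'$ are weak.*

The proof is in Appendix D. By (b), the decoder misses at most three times as many names as there are weak names. A single weak name turns out to be harmless, because a missed name leaves a group free. The error is therefore governed by *pairs* of weak names, which matches the converse.

## VII. Comparison

The motivation of [1] was that partitioning should cost less than identification. One saving is clear from Theorem 1: the length stops growing once $N\ge K^2/\epsilon$. There is a second saving, which persists at $N=\lceil K^2/\epsilon\rceil$.

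**Proposition 1.** *Fix $c>0$, and let $\epsilon=K^{-c}$ and $N\ge K^2/\epsilon$. As $K\to\infty$, every non-adaptive scheme that identifies $\mathcal G$ with error probability at most $\epsilon$ has*

$$T\ge(1-o(1))\frac{1+c}{\ln2}\,K\log K .$$

The proof is in Appendix C. For $L=K$ we obtain the following coefficients of $K\log K$.

| Task | General $c>0$ | $c=1$ | $c=2$ |
|---|---|---|---|
| Non-adaptive identification (lower bound) | $(1+c)/\ln2$ | 2.885 | 4.328 |
| Non-adaptive partition | $\max\{1+c,\ (1+c/2)/\ln2\}$ | 2.164 | 3 |
| Adaptive partition | $1+c$ | 2 | 3 |

Partitioning is strictly cheaper for every $c>0$. The last two rows agree exactly when $c\ge(2-2\ln2)/(2\ln2-1)=1.588\ldots$.

## VIII. Conclusion

Under the assumptions of Theorem 1, the first-order cost of partitioning over the noiseless Boolean channel is determined by the collisions of one or two hidden users. The second obstacle is specific to non-adaptive schemes. It ceases to matter when there are enough spare groups or the target error is small enough.

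The converse in Theorem 1 requires $N\ge K^2/\epsilon$, so it does not cover small populations or zero error. The exact non-adaptive exponent for a given $K$ is not determined here. Our decoder uses exhaustive search, and we do not treat channel noise.

## Appendix A: Proof of Lemma 1

Run the scheme with the base and any subset of the extra users. Let $\mathbf y$ be the output, and let $v_t$ be the OR of the base's bits in slot $t$. The set of hidden users is

$$U=\{i\in[N]:\ x_{i,t}(y_1,\dots,y_{t-1})\le v_t\text{ for all }t\}.$$

It contains the base. By induction on $t$, adding or deleting extra users that lie in $U$ changes neither $\mathbf y$ nor $\mathbf v$.

If two base users collide under $g(\mathbf y)$, let $G=U$. Otherwise let $G$ consist of the members of $U$ whose group contains a base user. Put $\sigma=|G|/N$ and $\tau=k2^{-T/k}/(4L)$, so that $\lambda=m\tau$.

**Claim.** For any fixed identities of the extra users in the run, $\Pr(\sigma<\tau)\le2^{-k}$.

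With these identities fixed, $\mathbf v$ determines $\mathbf y$ slot by slot. It therefore determines $U$ and the partition. Fix $\mathbf v$, and let $\pi_c$ be the fraction of $[N]$ that lies in $U$ and in group $c$.

For the base to produce $\mathbf v$ with a collision and with $\sigma<\tau$, all its members must lie in a fixed set of density below $\tau$. This has probability at most $\tau^k$.

The probability that it produces $\mathbf v$ with no collision and with $\sigma<\tau$ is at most

$$\sum_{\substack{A\subseteq[L],\ |A|=k\\ \sum_{c\in A}\pi_c<\tau}}k!\prod_{c\in A}\pi_c\le\binom Lk k!\Big(\frac\tau k\Big)^k\le\Big(\frac{L\tau}k\Big)^k,$$

by the arithmetic–geometric mean inequality. Since $L\ge k$, summing both cases over $\mathbf v$ gives at most $2^{T+1}(L\tau/k)^k=2\cdot4^{-k}\le2^{-k}$. This proves the claim.

Now run the scheme with all $K$ users. If $\sigma\ge\tau$, mark each extra user in $G$ independently with probability $\tau/\sigma$. Otherwise mark nobody. Let $Z$ be the number of marks. If $Z\ge1$, there is an error.

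An extra user belongs to $G$ if and only if it belongs to the set $G'$ of the run without it, and in that case the two runs coincide. Its identity is independent of that run. Writing $\sigma'=|G'|/N$, it is therefore marked with probability

$$\mathbb E\big[\mathbb 1(\sigma'\ge\tau)\,\sigma'\cdot\tau/\sigma'\big]=\tau\Pr(\sigma'\ge\tau)\in[(1-2^{-k})\tau,\ \tau].$$

Deleting two extra users shows in the same way that both are marked with probability at most $\tau^2$. Hence $\mathbb EZ\ge(1-2^{-k})\lambda$ and $\mathbb EZ^2\le\lambda+\lambda^2$. The lemma follows from $\Pr(Z\ge1)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

### A. Standard Inequalities

We use three facts from [17].

- *Harris.* For increasing events determined by independent bits, the probability of their intersection is at least the product of their probabilities.
- *Efron–Stein.* Let $f$ be a function of independent variables $(\xi_v)$, and let $f_v$ be any function of these variables that does not depend on $\xi_v$. Then $\operatorname{Var}f\le\sum_v\mathbb E(f-f_v)^2$.
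- *Bounded differences.* Suppose a function of $j$ independent variables changes by at most 1 when one variable changes. Then its variance is at most $j/4$, and it deviates from its mean by at least $x$ with probability at most $2e^{-2x^2/j}$.

The function $D(x)=x\ln x-(1-x)\ln(1-x)$ is concave on $[\frac12,1]$ and vanishes at both ends, so it is nonnegative there. This gives

$$H(x)\ge2x\log(1/x)\qquad(\tfrac12\le x\le1).\tag{6}$$

The function $\ln x\,\ln(1-x)$ is symmetric about $\frac12$ and has derivative $-D(x)/(x(1-x))$. Its maximum is therefore at $\frac12$. Setting $x=e^{-\nu}$ gives

$$-\nu\ln(1-e^{-\nu})\le(\ln2)^2\qquad(\nu>0).\tag{7}$$

### B. Proof of Lemma 2

Condition on the base, on which extra users are hidden, and on the identities of the other extra users. This fixes $\mathbf y$ and the partition. The $J$ hidden extra users remain independent and uniform on the hidden set.

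If the other $K-J$ users collide, an error is certain. Otherwise exactly $s+J$ groups are free, and the hidden users must take distinct free groups. The probability of this is $J!$ times the $J$-th elementary symmetric polynomial in $s+J$ nonnegative numbers of sum at most 1. For $J\ge2$, Maclaurin's inequality bounds it by

$$J!\binom{s+J}{J}(s+J)^{-J}=\prod_{i=0}^{J-1}\Big(1-\frac i{s+J}\Big)\le1-\phi(J).\qquad∎$$

### C. Proof of Lemma 3

Let $\mu$ be the law of the codeword of a uniform user. Call slot $t$ *light* if $\mu(x_t=1)\le\pi:=(\ln K)^2/K$. Call a word *sparse* if it has at most $\Delta:=C_0(\ln K)^3/\delta$ ones in light slots. The expected number of such ones is at most $T\pi\le\delta\Delta$. By Markov's inequality, the set $\mathcal S$ of sparse words in the support of $\mu$ has $\mu(\mathcal S)\ge1-\delta$.

Extend the base by fresh draws to an infinite independent sequence. Keep its first $M$ terms, where $M$ is an independent Poisson variable of mean $\kappa=(1-2\delta)K$. For $v\in\mathcal S$, let $\xi_v$ indicate that $v$ is the codeword of a kept term. These indicators are independent.

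Call a slot *covered* if some $v\in\mathcal S$ with $\xi_v=1$ has a one there. Define

$$f=\mu\{x\in\mathcal S:\ \text{every light slot in which }x\text{ has a one is covered}\}.$$

*Proof of (2).* We have $f\le u$ whenever $M\le k$ and the base transmits in every slot that is not light. For large $K$ we have $k\ge0.8K$. The exceptional probability is then at most $e^{-\Omega(K)}+Te^{-0.8(\ln K)^2}$, which gives (2).

*Proof of (3).* Let $p_t=\mu\{x\in\mathcal S:x_t=1\}$. Slot $t$ is covered with probability $1-e^{-\kappa p_t}$. Let $h(x)$ be the probability that $x$ is counted in $f$. Harris's inequality and (7) give

$$\sum_{x\in\mathcal S}\mu(x)\ln\frac1{h(x)}\le\sum_{t\text{ light},\ p_t>0}-p_t\ln(1-e^{-\kappa p_t})\le\frac{T(\ln2)^2}\kappa .$$

By Jensen's inequality,

$$\bar f\ge\mu(\mathcal S)\exp\Big(-\frac{T(\ln2)^2}{\kappa\,\mu(\mathcal S)}\Big).$$

Since $\mu(\mathcal S)\ge\frac12$ and $\kappa\mu(\mathcal S)\ge(1-3\delta)K$, this gives (3).

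*Proof of (4).* Let $f_v$ be the value of $f$ after setting $\xi_v=0$. A word lost in this way shares a light slot with $v$. Since $v$ is sparse, $0\le f-f_v\le\Delta\pi$.

A counted word $x$ is lost only if $v$ is the sole word covering one of its light ones. At most $\Delta$ words $v$ have this property, so $\sum_v(f-f_v)\le\Delta f$.

Efron–Stein now gives $\operatorname{Var}f\le\Delta^2\pi\bar f$. Since $\Delta^2\pi=O((\ln K)^8/K)$, this proves (4). ∎

## Appendix C: Lower Bounds in Theorem 1 and Proof of Proposition 1

Consider a scheme with $P_e\le\epsilon$. By (1), $\tilde P_e\le3\epsilon/2$. Set $\delta=\eta/6$ and $m=\lceil\delta K\rceil$. All estimates below are uniform in $N$, $L$ and $\epsilon$.

### A. The First Term

For $k\ge4$, Lemma 1 gives $\lambda/(1+\lambda)\le12\epsilon/7\le6/7$. Hence $\lambda\le12\epsilon$. For large $K$ we have $mk\ge\delta K^2/2$, and so

$$T\ge k\big(\Lambda_1-\log(96/\delta)\big)\ge(1-\eta)K\Lambda_1$$

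once $C$ is large. This proves the adaptive lower bound. It also proves the non-adaptive one when $\Lambda=\Lambda_1$.

### B. The Second Term

Suppose that the scheme is non-adaptive and $\Lambda_2>(2\ln2)\Lambda_1$. Then

$$0.38\,\Lambda_1<\Lambda_2-\Lambda_1=\log\frac L{s+1}\le\log K .$$

For $C\ge3$ this forces $L>2(s+1)$, and hence $L<2K$. For large $K$ it follows that

$$\log K\le\Lambda_1<2.7\log K,\qquad \log K\le\Lambda_2<3.7\log K,\qquad \epsilon\ge K^{-2}.$$

Assume for contradiction that $T\le(1-\eta)K\Lambda_2/(2\ln2)$. Lemma 3 applies with $C_0=4$. Since $(1-\eta)/(1-3\delta)\le1-\eta/2$, inequality (3) gives

$$(K\bar f)^2\ge\tfrac14K^2\,2^{-(1-\eta/2)\Lambda_2}\ge\tfrac14(s+1)\,\epsilon\,K^{\eta/2}.\tag{8}$$

Put $\beta=\eta/8$.

*Case 1: $K\bar f\ge K^\beta$.* By (2), (4) and Chebyshev's inequality, $u\ge\bar f/2$ with probability $1-o(1)$. Since $m\bar f\to\infty$, it follows that $J\ge j_0:=\delta K\bar f/4$ with probability $1-o(1)$. For $j\ge j_0$ and large $K$,

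$$\frac{j(j-1)}{2(s+j)}\ge\frac18\min\Big\{j_0,\frac{j_0^2}{s+1}\Big\}\ge10\epsilon,$$

by (8) and $j_0\to\infty$. Lemma 2 gives $\tilde P_e\ge(1-o(1))(1-e^{-10\epsilon})$. By concavity, $1-e^{-10\epsilon}\ge1.9\epsilon$ for $\epsilon\le\frac12$. This contradicts $\tilde P_e\le3\epsilon/2$.

*Case 2: $K\bar f<K^\beta$.* Put $\omega=2K^{\beta-1}$ and $f'=\min\{f,\omega\}$. By (4), $\mathbb Ef^2\le\omega\bar f$ for large $K$. Since $f'\ge f-f^2/(4\omega)$,

$$\mathbb Ef'\ge\tfrac34\bar f,\qquad \mathbb Ef'^2\ge\tfrac12\bar f^2.\tag{9}$$

Consider only $m'=\lfloor1/(2\omega)\rfloor$ of the extra users. For large $K$, $K^{1-\beta}/5\le m'\le m$. A binomial variable with parameters $m'$ and $p\le\omega$ equals 2 with probability at least $(m'p)^2/8$. Binomial tails increase with both parameters, so (8) and (9) give

$$\Pr(J\ge2)\ge\frac{(m'\bar f)^2}{16}-\Pr(f>u)\ge\frac{(s+1)\epsilon K^{\eta/4}}{1600}-K^{-(\ln K)/2}.$$

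The function $\phi$ is nondecreasing, and $\phi(2)\ge1/(4(s+1))$. By Lemma 2,

$$\tilde P_e\ge\epsilon K^{\eta/4}/6400-K^{-(\ln K)/2}.$$

Since $\epsilon\ge K^{-2}$, this exceeds $3\epsilon/2$ for large $K$, again a contradiction. ∎

### C. Proof of Proposition 1

Use independent draws and count repetitions as errors. The identification error is then at most $3\epsilon/2$.

On the event $J\ge1$, condition on everything except the identity of the first hidden extra user. That identity is uniform on the hidden set and does not affect $\mathbf y$. At most one of its values makes the decoder correct. The hidden set contains the base, so it has at least two members unless a repetition has already occurred. The error probability is thus at least $\frac12\Pr(J\ge1)$, and $\Pr(J\ge1)\le3\epsilon$.

Suppose that $T\le(1-\eta)K\log(K/\epsilon)/\ln2$. Lemma 3, with $C_0=3(1+c)$, gives $K\bar f\ge\frac12\epsilon K^{\eta/2}$.

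If $K\bar f\ge K^\beta$, then $\Pr(J\ge1)\to1$ as in Case 1. Otherwise (9) gives

$$\Pr(J\ge1)\ge\tfrac12m'\,\mathbb Ef'-\Pr(f>u)=\Omega(\epsilon K^{3\eta/8}).$$

Both conclusions contradict $\Pr(J\ge1)\le3\epsilon$ for large $K$. ∎

## Appendix D: Proof of Lemma 4

In this appendix and the next, $k=|S|$. Put $q=1-1/b$. The choice of $b$ gives $q^K\ge e^{-K/(b-1)}\ge\frac12$.

### A. Two Weak Names

In one frame, let $F$ be the fraction of slots chosen by the other $k-2$ members of $S$. Then $\mathbb EF=1-q^{k-2}\le\frac12$, and bounded differences gives $\operatorname{Var}F\le1/K$.

If neither given name is alone, then either they chose the same slot or both chose slots used by the others. This has probability at most $1/b+\mathbb EF^2\le\frac14+\frac2K$.

If both names are weak, this event occurs in all but at most $2\theta d$ frames. The frames are independent, so for $\theta\le\frac14$ the probability is at most

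$$2^{H(2\theta)d}\Big(\frac14+\frac2K\Big)^{(1-2\theta)d}.$$

Choosing $\theta$ small in terms of $\eta$, and then $K$ large, proves (a).

### B. Replacing a Set of Names

Call a nonempty set $R\subseteq S$ of size $r$ *replaceable* if $(S\setminus R)\cup R'$ explains $\mathbf y$ for some $R'\subseteq[n]\setminus S$ with $|R'|\le r$. To prove (b), it suffices to exclude replaceable sets with more than $r/3$ members that are not weak.

Condition on the codewords of $S$. In frame $j$, let $z_j$ be the number of silent slots. Let $c_j$ be the number of slots used by $R$ but not by $S\setminus R$.

Among the $z_j+c_j$ slots unused by $S\setminus R$, a successful $R'$ must occupy exactly a prescribed subset of size $c_j$. The subset it occupies has a permutation-invariant law. So a fixed $R'$ succeeds with conditional probability at most $2^{-I(R)}$, where

$$I(R)=\sum_{j=1}^d\log\binom{z_j+c_j}{c_j}.$$

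Since $n\le9K2^{\Lambda_1}$, the number of pairs $(R,R')$ with $|R|=r$ is at most

$$(eK/r)^r(en/r)^r\le2^{r(\Lambda_1+2\ell+7)},\qquad \ell:=\log(K/r).\tag{10}$$

Choose $\rho\in(0,0.16]$ so that $(\theta/12)\log(1/\rho)\ge6$.

### C. Small Sets

Let $r\le\rho K$, and suppose that more than $r/3$ members of $R$ are not weak. Each slot in which a member of $R$ is alone contributes to some $c_j$. Hence $\sum_jc_j\ge\theta dr/3$.

We always have $z_j\ge b-K\ge0.4K$ and $c_j\le r$. Therefore

$$\binom{z_j+c_j}{c_j}\ge(0.4K/r)^{c_j}\ge2^{c_j\ell/2}.$$

For large $d$ this gives

$$I(R)\ge r\theta d\ell/6\ge r(6d+2\ell+7).$$

By (5) and (10), the probability that any such $R$ is replaceable is at most $\sum_{r\ge1}2^{-4rd}\le2\cdot2^{-4d}$.

### D. Large Sets

Let $r>\rho K$. Define $\Psi(x,x')=x'H(x/x')$ for $0\le x\le x'\le1$, with $\Psi(0,0)=0$. This function is uniformly continuous, and

$$\log\binom{z_j+c_j}{c_j}\ge b\,\Psi\Big(\frac{z_j}b,\frac{z_j+c_j}b\Big)-\log(b+1).$$

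Over the random codewords of $S$, the means of $z_j$ and $z_j+c_j$ are $bq^k$ and $bq^{k-r}$. Using (6), $q^r\ge q^k\ge\frac12$ and $b\ln(1/q)\ge1$, we get

$$b\,\Psi(q^k,q^{k-r})=bq^{k-r}H(q^r)\ge2q^k\,br\log\frac1q\ge\frac r{\ln2}.$$

Since $r/b\ge\rho/2$ for large $K$, there is $\zeta=\zeta(\eta)>0$ with the following property. If $K$ is large and both $z_j$ and $z_j+c_j$ are within $\zeta b$ of their means, then

$$\log\binom{z_j+c_j}{c_j}\ge\Big(1-\frac\eta8\Big)\frac r{\ln2}.\tag{11}$$

By bounded differences, (11) fails in a given frame with probability at most $4e^{-2\zeta^2K}\le e^{-\zeta^2K}$. The probability that it fails in more than $\eta d/8$ frames for some $R$ is therefore at most

$$2^K\,2^d\,e^{-\zeta^2K\eta d/8}\le2^{-4d}$$

when both $K$ and $d$ are large.

Outside this event, $I(R)\ge(1-\eta/4)rd/\ln2$ for every large set $R$. By (5) and (10), the conditional probability that some large set is replaceable is then at most

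$$\sum_{r>\rho K}2^{-r(\eta d/4-2\log(1/\rho)-7)}\le K\,2^{-\rho K\eta d/8}\le2^{-4d}.$$

The total failure probability is at most $4\cdot2^{-4d}\le2^{-2d}$. ∎

## Appendix E: Upper Bounds in Theorem 1

### A. The Decoded Set

Fix the active users. Let $\mathcal B$ be the event that the conclusion of Lemma 4(b) fails. Let $w$ be the number of weak names, and put $h=|S\setminus W|$.

Suppose that $\mathcal B$ does not occur. Since $S$ explains $\mathbf y$, every minimum explaining set has size at most $k$. It therefore omits at most $3w/2$ members of $S$, and so $h\le3w$.

If $w=0$, then $W=S$. If $w=1$, with weak name $i$, then every minimum explaining set contains $S\setminus\{i\}$, and there are two possibilities.

- The minimum size is $k-1$. Then $W=S\setminus\{i\}$.
- The minimum size is $k$. Then either $S$ is the only minimum set, or any two distinct minimum sets intersect in $S\setminus\{i\}$.

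Thus $w\le1$ implies $W\subseteq S$ and $h\le1$. Together with $h\le3w$, this gives

$$h(h-1)\le15\,w(w-1)\qquad\text{outside }\mathcal B.\tag{12}$$

### B. The Error Probability

The pool has at least $L/2$ groups if $L\ge2K$, and at least $s$ groups if $L<2K$. In particular it has at least $(s+1)/2$ groups when $s\ge1$. The tags are independent of $W$. We bound three contributions to the error.

*Equal names.* Two given users have the same name with probability $1/n$. They then collide with probability at most $1/a$. This is trivial for $a=1$, and for $a\ge2$ the pool has at least $a$ groups. Since $a\ge L/(4K)$ and $n\ge8K^3/(L\epsilon)$, this contribution is at most

$$\frac{K^2}{2na}\le\frac\epsilon4.\tag{13}$$

*Different names, outside $\mathcal B$.* First let $s\ge1$. Users with different names can collide only in the pool. Condition on $S$, on the codewords, and on two given users having different names. By symmetry, their names form a uniform ordered pair from $S$. Both lie outside $W$ with probability $h(h-1)/(k(k-1))$.

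Lemma 4(a) gives $\mathbb E[w(w-1)\mid S]\le k(k-1)p_2$. By (12) and (5), the contribution is at most

$$\frac{K^2}2\cdot15p_2\cdot\frac2{s+1}=15\,\epsilon\,2^{\Lambda_2}p_2\le15\,\epsilon\,2^{-\eta d/2}.\tag{14}$$

Now let $s=0$. If $w\le1$, then either $W=S$, or exactly one name is missed and the pool is nonempty. In both cases users with different names do not collide. The contribution is at most $\Pr(w\ge2)\le K^2p_2/2$, so the bound in (14) holds again.

*Different names, on $\mathcal B$.* The conditional collision probability is at most $K^2/L$. For $L\ge2K$ this follows from the size of the pool, and for $L<2K$ it is trivial. By (5) and Lemma 4(b), the contribution is at most

$$\epsilon\,2^{\Lambda_1}2^{-2d}\le\epsilon\,2^{-d/2}.$$

For large $d$ the three contributions sum to at most $\epsilon$. This holds for each fixed active set, averaged over the codebook. Hence, for every $N$, some deterministic codebook has $P_e\le\epsilon$. Replacing $\eta$ by $\eta/2$ gives $T_{\rm na}\le(1+\eta)K\Lambda$.

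### C. Adaptive Schemes

Use the same names and tags, and find $S$ exactly by binary splitting, as in [16]. Divide the names into $K$ blocks of size at most $\lceil n/K\rceil$. In each block, test the names not yet found. If the slot is busy, locate one active name by bisection and repeat. Otherwise move to the next block.

This takes at most $2K+K\lceil\log\lceil n/K\rceil\rceil\le K(\Lambda_1+7)$ slots. Form the partition with $W=S$. Only users with equal names can collide, so (13) bounds the error. ∎

## Appendix F: Proof of Theorem 2

Apply Lemma 1 with $m=1$, and let $N\to\infty$ in (1). For both classes of schemes,

$$P^*(T)\ge\frac14\cdot\frac\lambda{1+\lambda},\qquad \lambda=\frac{K-1}{4L}\,2^{-T/(K-1)}.$$

So both exponents are at most $1/(K-1)$.

For adaptive schemes, give the users independent uniform names among $n=2^{\lfloor T/(K-1)\rfloor}$. Find the $K-1$ smallest active names by successive bisections, each taking $\log n$ slots. Give each of them a group, and put all other names in group $K$. This succeeds whenever the active users have distinct names. The error is at most $K^2/(2n)$, so $E_{\rm ad}(K,L)=1/(K-1)$.

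For non-adaptive schemes it suffices to treat $L=K$, since additional groups can be left empty. Fix $\eta$ and $K\ge C(\eta)$. For all sufficiently small $\epsilon$ we have $\Lambda=\Lambda_1=\log(K/\epsilon)$. Theorem 1 then gives error at most $\epsilon$ in $(1+\eta)K\log(K/\epsilon)$ slots, for every $N$. Hence $E_{\rm na}(K,L)\ge1/((1+\eta)K)$. ∎
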